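# Generic Identification of Treatment-Responsive Subgroups Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent responder subgroups are also unmeasured confounders whenever they differ in treatment uptake. We show that they can be recovered from one observational sample, with no instrument, proxy or parametric outcome law. We assume that treatment shifts a $p$-dimensional outcome by one of $R$ unknown vectors and that the outcome has all exponential moments. The log-odds of treatment may depend arbitrarily on the covariates and the subgroup, and linearly on the untreated outcome. Among models with $R\le p+1$ affinely independent effects, and for almost every choice of subgroup outcome laws, the effects and the selection mechanism are identified up to a discrete ambiguity. For $R=2$, the truth is then the unique compatible model of maximal separation, which identifies the average treatment effect. We also give explicit conditions under which identification fails: for the average effect when $R\ge3$, and for the subgroup effects when $R\ge p+2$ or the tails are too heavy. For two subgroups and a scalar outcome, a balancing program gives finite-sample confidence sets and, generically, root-$n$ estimates within a covariate stratum.

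## 1 Introduction

### 1.1 Latent Subgroups and Hidden Confounding

People who stand to gain from a treatment tend to seek it out. Anonymous (n.d.), which we call the source paper, allows for this. Its subgroup labels are unknown, each subgroup has its own propensity score, and treatment is ignorable only given the covariates and the label. It chooses labels and weights to maximize the separation of subgroup effects under covariate balance, and bounds the estimation error for given labels. It does not ask whether the observed data determine such subgroups at all. We address that question.

Even under randomization, the distribution of individual effects is usually identified by assuming that response is independent of the baseline outcome, or by restricting ranks (Boos & Brownie, 1991; Heckman et al., 1997; Liang, 2026). Koch & Imai (2026) instead use known restrictions on the support of discrete potential outcomes.

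Hidden selection makes the problem harder. The nonparametric Roy model is not identified from a single cross-section without regressors (Heckman & Honoré, 1990), and Jun & Zincenko (2026) obtain bounds under discrete hidden confounders. Point identification has been obtained from instruments (Hoshino & Yanagi, 2020), two sets of proxies (Mazaheri et al., 2024), or, for missing data, parametric outcome laws (Miao et al., 2016). The closest mixture result we know is that of Kitamura & Laage (2018), who identify nonparametric components from their shifts. Their mixing weights may vary, but their basic arguments use a covariate that is independent of the component errors and is continuous or takes at least three values. We have only two arms, with unknown and different mixing weights.

### 1.2 Balancing with Negative Controls

Balancing weights equalize features that treatment cannot affect (Zubizarreta, 2015). Under logistic selection on potential outcomes, confounding is removed by weights that are exponential in the outcome. Their exponents are normally treated as unidentified sensitivity parameters (Robins et al., 2000; Franks et al., 2020). A negative control outcome can calibrate hidden bias (Tchetgen Tchetgen, 2014), but it must be measured separately.

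Our observation is that a few latent subgroups supply their own negative control. At most $p+1$ affinely independent effects lie in a translate of a lattice. Treatment therefore moves everyone's outcome, modulo that lattice, by the same amount. Balancing this remainder generically determines both the lattice and the exponents.

**Contribution.** We work with constant effects within subgroups, logistic selection and light tails, as specified in (C1)–(C3) below.

- For $R\le p+1$ affinely independent effects, the effects and the hidden selection mechanism are generically identified up to an integer matrix. For $R=2$, maximal separation recovers the whole joint law (Theorems 4.1 and 4.2).
- Under explicit conditions on the densities and the selection, neither subgroup count can be raised and the tail assumption cannot be dropped (Theorem 4.3). In particular, subgroup effects can be identified when the average effect is not.
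- For $p=1$ and $R=2$, maximizing separation under outcome balance generically has error of order imbalance plus weight dispersion (Theorem 4.4).

To our knowledge, no earlier result identifies confounded responder subgroups with nonparametric outcome laws and no auxiliary variable.

## 2 Framework

### 2.1 Motivating Illustration

Covariate balance cannot by itself certify a subgroup. Let $Y^1=Y^0\sim N(0,1)$ be independent of the covariates, and let $A$ be a fair coin. Put a unit in subgroup 1 if $(2A-1)Y>0$, and in subgroup 2 otherwise. These labels are independent of $(X,A)$, so equal weights balance any fixed finite set of bounded covariate features up to $O_{\mathbb P}(n^{-1/2})$. Yet the estimated effects converge to $\pm2\sqrt{2/\pi}$. Error bounds for given labels thus do not extend to all balanced labelings.

Now take two real subgroups, with effects $0$ and $\Delta$ and treatment odds $o_1\ne o_2$. Treatment leaves $Y \bmod \Delta$ unchanged, but confounding makes its law differ between the arms. Weight each unit by $e^{\lambda Y}$, where $e^{\lambda\Delta}=o_1/o_2$. Treated responders gain the factor $e^{\lambda\Delta}$, which cancels the difference in odds. The weighted laws of $Y\bmod\Delta$ then agree. A few numbers must match two entire distributions on a circle, and we will show that this almost never happens by accident.

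### 2.2 Problem and Setup

We observe independent copies of $(X,A,Y)$, with $A\in\{0,1\}$ and $Y\in\mathbb R^p$. The label $S\in\{1,\dots,R\}$ is hidden. We assume:

**(C1) Constant effects within subgroups.** $Y=Y^A$ and $Y^1=Y^0+\tau_S$, where $\tau_1,\dots,\tau_R$ are distinct and $\mathbb P(S=r\mid X)>0$ a.s.

**(C2) Selection.** For unknown functions $\gamma_1,\dots,\gamma_R$ and $\beta$, with $\beta(X)\in\mathcal B$,
$$\operatorname{logit}\mathbb P(A=1\mid X,S,Y^0)=\gamma_S(X)+\langle\beta(X),Y^0\rangle. \tag{1}$$

**(C3) Light tails.** Almost surely, $\mathbb E(e^{\langle z,Y\rangle}\mid X)<\infty$ for all $z\in\mathbb R^p$.

The known set $\mathcal B$ is either $\{0\}$ or $\mathbb R^p$. The first choice is the source paper's ignorability given $(X,S)$. The second also permits direct selection on the untreated outcome. The dependence among $X$, $S$ and $Y^0$ is unrestricted. A model is *compatible* with the truth if it generates the same law of $(X,A,Y)$.

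**Observed transforms.** We condition on $X=x$ and usually suppress $x$. For $z\in\mathbb C^p$, with $\langle\cdot,\cdot\rangle$ bilinear, define
$$\nu_r(du)=\mathbb P(S=r,A=0,Y^0\in du\mid x),\qquad N_r(z)=\int e^{\langle z,u\rangle}\nu_r(du).$$
The observed transforms $L_a(z)=\mathbb E\{\mathbb 1(A=a)e^{\langle z,Y\rangle}\mid x\}$ satisfy
$$L_0(z)=\sum_rN_r(z),\qquad L_1(z)=\sum_re^{\gamma_r+\langle z,\tau_r\rangle}N_r(z+\beta). \tag{2}$$
Conversely, any nonzero measures $\nu_r$ with $\sum_r\{N_r(0)+e^{\gamma_r}N_r(\beta)\}=1$ define a model. The $r$-th summand is the *share* $\mathbb P(S=r\mid x)$.

**Outcome balance.** A *probe* $(\lambda_0,\lambda_1,c,f)$ consists of tilts $\lambda_0,\lambda_1\in\mathbb R^p$ with $\lambda_0-\lambda_1\in\mathcal B$, a number $c>0$, and an affine function $f(y)=f(0)+\langle t,y\rangle/(2\pi)$ with $t\ne0$. Its $k$-th imbalance is the observable quantity
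$$I_k=e^{2\pi ikf(0)}L_1(\lambda_1+ikt)-cL_0(\lambda_0+ikt). \tag{3}$$
By (2), $I_k=\sum_r\int K_{rk}\,d\nu_r$, where
$$K_{rk}(u)=e^{ik\langle t,u\rangle}\Big\{e^{\gamma_r+\langle\lambda_1,\tau_r\rangle+2\pi ikf(\tau_r)}e^{\langle\lambda_1+\beta,u\rangle}-ce^{\langle\lambda_0,u\rangle}\Big\}. \tag{4}$$
We call the probe *aligned* if
$$\lambda_0=\lambda_1+\beta,\qquad \gamma_r+\langle\lambda_1,\tau_r\rangle=\log c,\qquad f(\tau_r)\in\mathbb Z\qquad\text{for all }r. \tag{5}$$
An aligned probe has $I_k=0$ for every $k$, whatever the $\nu_r$. Aligned probes exist when the effects are affinely independent, which requires $R\le p+1$.

Under the first two conditions in (5), differentiating (2) gives
$$\nabla L_1(\lambda_1)-c\nabla L_0(\lambda_0)=L_1(\lambda_1)\sum_rs_r\tau_r,\qquad s_r=\frac{N_r(\lambda_0)}{L_0(\lambda_0)}. \tag{6}$$
We call the $s_r=s_r(x)$ the *tilted shares*, taking $\lambda_1$ of least norm if it is not unique. Without hidden confounding they are the ordinary shares.

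Our last condition excludes accidental balance.

**(C4) Nondegeneracy.** For each nonconstant affine $f$ and almost every $x$, every probe $(\lambda_0,\lambda_1,c,f)$ with $I_k=0$ for all $k\ge1$ is aligned.

## 3 Estimation

Let $p=1$ and $R=2$, and fix a covariate value $x_0$. A candidate $\vartheta=(\tau_1,\tau_2,\gamma_1,\gamma_2,\beta)$ ranges over a compact set $\Theta\subset\{\tau_1<\tau_2,\ \beta\in\mathcal B\}$. Writing $\Delta=\tau_2-\tau_1$, we associate with it the probe
$$\lambda_1=\frac{\gamma_1-\gamma_2}{\Delta},\quad\lambda_0=\lambda_1+\beta,\quad c=e^{\gamma_1+\lambda_1\tau_1},\quad f(y)=\frac{y-\tau_1}{\Delta}.$$

**Constraints.** Choose weights $w_i$ using the covariates alone. Their imbalance relative to $x_0$, over a function class $\mathcal F$, is
$$\delta=\sup_{h\in\mathcal F}\Big|\sum_iw_ih(X_i)-h(x_0)\Big|.$$
Let $\widehat L_a(z)=\sum_iw_i\mathbb 1(A_i=a)e^{zY_i}$, and define $\widehat I_k$ from (3). Given a tolerance $\eta$, we require
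$$|\widehat I_k|\le\eta,\qquad k=1,\dots,7, \tag{7a}$$
$$\tau_1\widehat L_1(\lambda_1)-\eta\le\widehat L_1'(\lambda_1)-c\widehat L_0'(\lambda_0)\le\tau_2\widehat L_1(\lambda_1)+\eta. \tag{7b}$$
Constraint (7a) balances the outcome remainder. Constraint (7b) is the sample form of (6), and places the tilted mean contrast between the two effects.

**Objective.** The estimator $\widehat\vartheta$ maximizes $\tau_2-\tau_1$ subject to (7). We thus keep the source paper's objective and change what is balanced.

## 4 Analysis

All proofs are in Appendix A.

### 4.1 Nondegeneracy Is Generic

We use "almost every" in the spirit of prevalence (Hunt et al., 1992). Let $g_1,g_2,\dots$ be smooth nonnegative functions supported in the unit ball, whose span is dense in $L^2$ of that ball. Let $\omega_{rj}$ be independent and uniform on $[0,\varepsilon_j]$, where $\varepsilon_j>0$ and $\sum_j\varepsilon_j\|g_j\|_\infty<\infty$. A *random perturbation* adds the density $\sum_j\omega_{rj}g_j$ to each $\nu_r$ and renormalizes by a common constant. It can be made smooth and arbitrarily small.

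For $p=1$ and $R=2$, let $z_k=\lambda_0+2\pi ik/\Delta$ at the true parameter. We call the model *regular at $x$* if every probe with $I_1=\dots=I_7=0$ is aligned and the matrix
$$\big(N_1(z_k),\ kN_1(z_k),\ N_2(z_k),\ kN_2(z_k),\ L_0'(z_k)\big)_{k=1,\dots,5} \tag{8}$$
is nonsingular.

**Theorem 4.1.** *Assume (C1)–(C3).*

*(a) Fix any model and any $x$. After a random perturbation, almost surely every probe with $I_1=\dots=I_{3p+4}=0$ is aligned. If $p=1$ and $R=2$, the perturbed model is almost surely regular at $x$. Applying the perturbation at every $x$ gives (C4) almost surely.*

*(b) If $\mathcal B=\{0\}$, then (C4) holds when the laws of $Y^0$ given $X$ and $S=r$ are Gaussian with covariances $\Sigma_1\succ\dots\succ\Sigma_R$.*

*(c) If $\mathcal B=\{0\}$, then (C4) holds when $Y^0=m_S(X)+\epsilon$, where $\epsilon$ is Gaussian and independent of $(X,S)$, and $\langle t,m_r(X)-m_q(X)\rangle$ has no atoms for $t\ne0$ and $r\ne q$.*

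Part (c) is the source paper's subgroup regression model with a common Gaussian error.

### 4.2 Identification

The next theorem is our main result. The competing model in it need not satisfy (C4), and its outcome laws are unrestricted.

**Theorem 4.2.** *Assume (C1)–(C4), with $2\le R\le p+1$ affinely independent effects. Consider any compatible model satisfying (C1) and (C2), with $R'\le R$ affinely independent effects $\tau'_q$.*

*(a) We have $R'=R$ and $\beta'(X)=\beta(X)$ a.s. There is a nonsingular integer matrix $M$, with columns summing to one, such that*
$$\tau_r=\sum_qM_{qr}\tau'_q,\qquad\gamma_r(X)=\sum_qM_{qr}\gamma'_q(X)\quad\text{a.s.}$$
*In particular, the true effects are an isolated point of their identified set.*

*(b) Suppose that $\mathbb P\{s_r(X)>2/3\}>0$ for each $r$. Then $M$ is a permutation matrix, so the effects and the selection mechanism are point identified.*

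*(c) Let $R=2$, without the condition in (b). Either the two models give the same law of $(X,S,A,Y^0,Y^1)$ up to relabeling, or the competitor violates (C4) and $|\tau'_2-\tau'_1|\le\frac12|\tau_2-\tau_1|$.*

With two subgroups, the truth is therefore the only compatible nondegenerate model. It is also the only compatible model of maximal separation. The data then determine the average treatment effect (ATE), both subgroup propensity scores, and each unit's membership probability $\mathbb P(S=r\mid X,A,Y)$. No covariate is needed for this.

### 4.3 Where Identification Fails

**Theorem 4.3.** *Assume (C1) and (C2), with no covariates, and let the $\nu_r$ have positive continuously differentiable densities.*

*(a) (Three subgroups.) Let $3\le R\le p+1$, with affinely independent effects, $\beta=0$, and $\gamma_1,\dots,\gamma_R$ not all equal. Some compatible model has the same $(\tau_r,\gamma_r,\beta)$ but different shares and a different ATE.*

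*(b) (Too many subgroups.) Let $R\ge p+2$, with $\tau_1,\dots,\tau_{p+1}$ affinely independent. Suppose that no affine function maps $\tau_r$ to $\gamma_r$ for all $r\in\{1,\dots,p+1,R\}$. Suppose also that, for some norm and positive constants $C$ and $a<a'$,*
$$\nu_r(u)\ge C^{-1}e^{-a\|u\|^2}\ \ (r\le p+1),\qquad\nu_R(u)+|\nabla\nu_R(u)|\le Ce^{-a'\|u\|^2}.$$
*Then every $(\tau'_R,\gamma'_R)$ near $(\tau_R,\gamma_R)$ occurs in a compatible model, with the other effects and selection parameters unchanged.*

*(c) (Heavy tails.) Let $\beta=0$ and $|\nabla\log\nu_r|\le\ell$, and let all ratios $\nu_r/\nu_q$ be bounded. If $|\gamma_1-\gamma_2|>\ell|\tau_1-\tau_2|$, then every $(\tau'_r,\gamma'_r)_{r\le R}$ near the truth occurs in a compatible model with $\beta'=0$.*

The tail conditions in (b) hold for the Gaussian laws of Theorem 4.1(b), and they survive smooth random perturbations. Within this one family, $p+1$ subgroups are locally identified, while $p+2$ subgroups with generic odds are not.

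### 4.4 Error Bounds

Return to Section 3. Choose $K$ so that, for all $\vartheta\in\Theta$, the disc $|z|\le K-1$ contains $\pm\beta$ and the points $\lambda_a+2\pi ik/\Delta$ for $a=0,1$ and $0\le k\le7$. Let $C_\Theta=\max_\Theta(1+c+|\tau_1|+|\tau_2|)$.

**Theorem 4.4.** *Assume (C1)–(C3) with $p=1$ and $R=2$, and let the true parameter $\vartheta$ at $x_0$ lie in $\Theta$. Suppose that $\mathbb E(e^{2K|Y|}\mid X)\le V^2$, and that $\mathcal F$ contains the real and imaginary parts of $x\mapsto L_a(z\mid x)$ for $|z|=K$. Set*
$$\eta=\sqrt2\,KC_\Theta\big(\delta+V\|w\|_2/\sqrt\alpha\big).$$
*Conditionally on the covariates, the following hold with probability at least $1-\alpha$.*

*(a) The true $\vartheta$ satisfies (7), so the feasible set is a confidence set.*

*(b) If the model is regular at $x_0$ and $\eta\le\eta_0$, then $|\widehat\vartheta-\vartheta|\le C\eta$. The positive constants $\eta_0$ and $C$ depend only on $\Theta$ and the model at $x_0$. If also $\lambda_0\lambda_1\ne0$, the shares and the conditional ATE at $x_0$ have plug-in estimates with error at most $C\eta$.*

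In a stratum containing $n_0$ units, equal weights give $\delta=0$ and error $O(n_0^{-1/2})$. No sample splitting is used. The constants cannot be uniform, as the next result shows.

**Proposition 4.5.** *Fix $\varepsilon\in(0,1)$ and let $\Delta_n=(1-\varepsilon)2\pi/\sqrt{\log n}$. There are randomized models with $Y^0\sim N(0,1)$, effects $\pm\Delta_n/2$ and shares tending to $1/2$, whose $n$-sample laws approach those of the no-effect model in total variation.*

## 5 Examples

**Nondegeneracy is needed.** Take no covariates, $\beta=0$ and $\nu_r=v_r\,g(\cdot-m_r)$ for $r=1,2$. The treated and control components can be matched crosswise. This gives effects $m_2+\tau_2-m_1$ and $m_1+\tau_1-m_2$, with odds $e^{\gamma_2}v_2/v_1$ and $e^{\gamma_1}v_1/v_2$. When $\mathcal B=\mathbb R^p$, Gaussian $\nu_r$ are also exceptional, because tilting a Gaussian merely shifts it.

**The matrix $M$ is needed.** Take $p=2$, randomized treatment and effects $(0,e_1,e_2)$. Let $h=\nu_3(\cdot-e_2)$ and suppose $h<\nu_2$. The effects $(0,e_1,e_1+e_2)$ with densities $(\nu_1+h,\nu_2-h,\nu_3)$ generate the same data.

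**The tail threshold is exact.** Take $p=1$, $R=2$, $\mathcal B=\{0\}$, and logistic densities of scale $1/\ell$. Theorem 4.3(c) applies when $|\gamma_1-\gamma_2|>\ell\Delta$. When $|\gamma_1-\gamma_2|<\ell\Delta$, the transforms are finite near the true tilt. The proofs of Theorems 4.1(a) and 4.2(a) use (C3) only near the tilts being compared. Hence almost every perturbation of this model is locally identified.

## 6 Limitations

Identification rests on exactly constant effects within subgroups and on the form of (1). It is generic rather than universal, and competitors with affinely dependent effects are excluded by assumption. Proposition 4.5 shows that subgroups whose effects are close, relative to the outcome noise, can require enormous samples. Our estimation theory covers two subgroups and one outcome at a given covariate value. We have not studied efficiency, pooling across covariate values, or numerical performance.

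## References

Anonymous (n.d.). Uncovering treatment-responsive subgroups under direct bias control. Manuscript.

Boos, D. & Brownie, C. (1991). Mixture models for continuous data in dose-response studies when some animals are unaffected by treatment. *Biometrics* 47.

Franks, A., D'Amour, A. & Feller, A. (2020). Flexible sensitivity analysis for observational studies without observable implications. *JASA* 115.

Heckman, J. & Honoré, B. (1990). The empirical content of the Roy model. *Econometrica* 58.

Heckman, J., Smith, J. & Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.

Hoshino, T. & Yanagi, T. (2020). Estimating marginal treatment effects under unobserved group heterogeneity. arXiv:2001.09560.

Hunt, B., Sauer, T. & Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.

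Jun, S. J. & Zincenko, F. (2026). Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255.

Kitamura, Y. & Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Koch, B. & Imai, K. (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

Liang, T. (2026). Nonparametric point identification of treatment effect distributions via rank stickiness. arXiv:2604.21548.

Marks, A. & Unger, S. (2017). Borel circle squaring. *Ann. Math.* 186.

Mazaheri, B., Squires, C. & Uhler, C. (2024). Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225.

Miao, W., Ding, P. & Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *JASA* 111.

Robins, J., Rotnitzky, A. & Scharfstein, D. (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*. Springer.

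Tchetgen Tchetgen, E. (2014). The control outcome calibration approach for causal inference with unobserved confounding. *Am. J. Epidemiol.* 179.

Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

## A Proofs

Throughout, write $T_vg=g(\cdot-v)$ and
$$a_r(k)=e^{\gamma_r+\langle\lambda_1,\tau_r\rangle+2\pi ikf(\tau_r)}-c.$$

### A.1 Proof of Theorem 4.1

**(a)** The perturbation does not change which probes are aligned, and renormalization does not change the zeros of $I_k$. Fix a probe that is not aligned, and put $m=\lfloor(3p+4)/2\rfloor$.

We first find an index $r$ and a set $\mathcal K\subset\{1,\dots,3p+4\}$ of size $m$ such that $K_{rk}\not\equiv0$ for $k\in\mathcal K$. If $\lambda_0\ne\lambda_1+\beta$, no $K_{rk}$ vanishes identically. Otherwise $K_{rk}(u)=a_r(k)e^{\langle\lambda_0+ikt,u\rangle}$. If $a_r(k)=a_r(k+1)=0$ for some $k$, then the last two conditions in (5) hold for $r$. For an $r$ that violates them, at least one of any two consecutive values of $a_r$ is therefore nonzero.

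Each $K_{rk}$ is a combination of exponentials $e^{\langle z,u\rangle}$ with $\operatorname{Im}z=kt$. The vectors $\pm kt$, $k\in\mathcal K$, are distinct. Hence the $2m$ real and imaginary parts of these $K_{rk}$ are linearly independent on the unit ball. By the density assumption, the vectors $(\int K_{rk}g_j)_{k\in\mathcal K}$ span $\mathbb C^m$ over $\mathbb R$. Choose a set $J$ of $2m$ indices that gives a basis. By continuity, it gives a basis for every probe in a neighborhood $W$ of the fixed one.

Condition on all coefficients except $(\omega_{rj})_{j\in J}$. For a probe $b\in W$, the equations $I_k=0$, $k\in\mathcal K$, have a unique solution $(\omega_{rj})_{j\in J}=\Phi(b)$, and $\Phi$ is smooth. Since
$$\dim W\le3p+2<2m,$$
the image $\Phi(W)$ is Lebesgue null. So almost surely no probe in $W$ solves these equations. Countably many such neighborhoods cover the probes that are not aligned, which proves the first claim. Fubini's theorem then gives (C4).

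For regularity, apply the same spanning argument to the functions $e^{z_ku}$ and $ue^{z_ku}$, $1\le k\le5$. It shows that the vector $(N_r(z_k),N_r'(z_k))_{r\le2,\,k\le5}$ has a density before renormalization. The determinant of (8) is a polynomial in this vector. It is not the zero polynomial, as one sees by taking the first, third and fifth columns to be $(1,1,0,0,0)$, $(0,0,1,1,0)$ and $(0,0,0,0,1)$. Hence it is almost surely nonzero.

**(b)** We use the ordering argument of Teicher (1963). Here $\lambda_0=\lambda_1=\lambda$ and $I_k=\sum_ra_r(k)N_r(\lambda+ikt)$, with
$$|N_r(\lambda+ikt)|=N_r(\lambda)e^{-k^2t^\top\Sigma_rt/2}.$$
If all $I_k$ vanish, dividing by $N_R(\lambda+ikt)$ shows that $a_R(k)\to0$. This forces (5) for $r=R$, so $a_R\equiv0$. Remove that term and repeat.

**(c)** Now $I_k$ is a nonzero multiple of $\sum_ra_r(k)v_re^{ik\langle t,m_r(x)\rangle}$, for some $v_r>0$ not depending on $k$. As a sequence in $k$, the $r$-th summand involves only the frequencies $\langle t,m_r(x)\rangle$ and $\langle t,m_r(x)\rangle+2\pi f(\tau_r)$, modulo $2\pi$. For fixed $f$ and almost every $x$, different summands share no frequency. Distinct characters are linearly independent, so $I_k\equiv0$ forces $a_r\equiv0$ for every $r$. ∎

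### A.2 Proof of Theorem 4.2

**(a)** The competitor's measures $\nu'_q$ are dominated by the observed control law, so (2)–(6) apply to it. Since its effects are affinely independent, at each $x$ there is a solution $(\lambda_1,c)$ of
$$\gamma'_q+\langle\lambda_1,\tau'_q\rangle=\log c\qquad\text{for all }q.$$
Take any solution and put $\lambda_0=\lambda_1+\beta'$. Let $f$ be any nonconstant affine function that is integer-valued on the $\tau'_q$. The resulting probe is aligned for the competitor, so all $I_k$ vanish. By (C4), for almost every $x$ it is aligned for the true model.

Let $g$ be a nonzero affine function vanishing on the $\tau'_q$. Applying the last paragraph to $f=g/j$ gives $g(\tau_r)/j\in\mathbb Z$ for all integers $j\ge1$. Thus $g(\tau_r)=0$, and every $\tau_r$ lies in the affine hull of the $\tau'_q$. This forces $R'=R$, and the two hulls coincide.

Next let $f_1,\dots,f_R$ be the barycentric coordinates of the $\tau'_q$, extended affinely to $\mathbb R^p$. They are nonconstant because $R\ge2$. Alignment gives $M_{qr}:=f_q(\tau_r)\in\mathbb Z$. The columns of $M$ sum to one, $\tau_r=\sum_qM_{qr}\tau'_q$, and $M$ is nonsingular by affine independence.

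Alignment also gives $\beta'=\beta$ and
$$\gamma_r=\log c-\langle\lambda_1,\tau_r\rangle=\sum_qM_{qr}\gamma'_q.$$
If the $\tau'_q$ are close to the $\tau_q$, then $M$ is close to the identity and hence equal to it. This proves isolation.

**(b)** The solutions $(\lambda_1,\log c)$ for the competitor form an affine space contained in the corresponding space for the truth. Both have dimension $p+1-R$, so they coincide. Applying (6) in both models at the same tilts gives $\sum_rs_r\tau_r=\sum_qs'_q\tau'_q$. By affine independence, $s'(X)=Ms(X)$ almost surely.

Let $a$ and $b$ be the largest and smallest entries of row $q$ of $M$. Then $a>b$, because $f_q$ is not constant on the common hull. Evaluating $s'_q\in[0,1]$ where the subgroup attaining $a$ has tilted share above $2/3$ gives $(2a+b)/3<1$. Doing the same for $b$ gives $(a+2b)/3>0$.

So the integers $a>b$ satisfy $2a+b\le2$ and $a+2b\ge1$. Subtracting gives $a=b+1$, and then $b=0$. Thus $M$ is a nonsingular zero–one matrix with unit column sums, which is a permutation matrix.

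**(c)** Let $(m_1,m_2)$ be the first row of $M$, so that
$$\tau_2-\tau_1=(m_2-m_1)(\tau'_1-\tau'_2).$$
If $|m_2-m_1|\ge2$, the competitor has at most half the true separation. It cannot satisfy (C4), since part (a) with the roles reversed would make its separation a positive integer multiple of the true one.

If $|m_2-m_1|=1$, then $s'_1=m_1s_1+m_2s_2$ lies strictly between $m_1$ and $m_2$, and also in $[0,1]$. Hence $\{m_1,m_2\}=\{0,1\}$. After relabeling, the two models have the same $\tau_r$, $\gamma_r$ and $\beta$. Equation (2) gives
$$N_2(z+\beta)\big\{e^{\gamma_2+\langle z,\tau_2\rangle}-e^{\gamma_1+\langle z,\tau_1\rangle}\big\}=L_1(z)-e^{\gamma_1+\langle z,\tau_1\rangle}L_0(z+\beta). \tag{9}$$
The factor in braces is an entire function that is not identically zero. So $N_2$ is determined, and so is $N_1=L_0-N_2$. Together with (C1) and (1), these determine the joint law. ∎

### A.3 Proof of Theorem 4.3

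In each part we perturb the densities while preserving the observed law in both arms. Normalization is then automatic.

**(a)** Relabel so that $o_r=e^{\gamma_r}$, $r=1,2,3$, are not all equal. Let $\zeta$ be smooth and compactly supported, with $\int\zeta\ne0$. With indices taken modulo 3, put
$$\xi_r=(o_{r+1}T_{\tau_{r+1}}-o_{r+2}T_{\tau_{r+2}})\zeta.$$
Translations commute, so $\sum_r\xi_r=0$ and $\sum_ro_rT_{\tau_r}\xi_r=0$. For small $\zeta$, the densities $\nu_r+\xi_r$ are positive and define a compatible model.

The $r$-th share changes by $(1+o_r)(o_{r+1}-o_{r+2})\int\zeta$. These changes sum to zero and are not all zero. By affine independence, the ATE changes.

**(b)** We move mass along translations, in the spirit of the flows used by Marks & Unger (2017).

*Reduction.* Solve the first two conditions in (5) for $r\le p+1$, and put
$$\mu_r(u)=e^{\langle\lambda_0,u\rangle}\nu_r(u),\qquad\rho_r=c^{-1}e^{\gamma_r+\langle\lambda_1,\tau_r\rangle}.$$
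Knowing the observed law is equivalent to knowing $\sum_r\mu_r$ and $\sum_r\rho_rT_{\tau_r}\mu_r$. Here $\rho_r=1$ for $r\le p+1$, and $\rho_R\ne1$ by assumption. Translating the second sum, we may take $\tau_1=0$.

Let $(\tau',\rho')$ be within $\varepsilon$ of $(\tau_R,\rho_R)$, and set $h=(\rho_RT_{\tau_R}-\rho'T_{\tau'})\mu_R$. Fix $a<a_1<a_2<a_3<a'$. With constants $C$ independent of $\varepsilon$,
$$\mu_r(u)\ge C^{-1}e^{-a_1\|u\|^2}\ \ (r\le p+1),\qquad|h(u)|\le C\varepsilon e^{-a_3\|u\|^2}.$$
It suffices to solve
$$\sum_{r=2}^{p+1}(T_{\tau_r}-1)\xi_r+(\rho'T_{\tau'}-1)\xi_R=h \tag{10}$$
with $\xi_R$ of size $O(\varepsilon)$ on a fixed bounded support, and with $|\xi_r(u)|\le C\varepsilon e^{-a_2\|u\|^2}$. Indeed, put $\xi_1=-\xi_R-\sum_{r=2}^{p+1}\xi_r$, and $\xi_r=0$ for the remaining indices. For small $\varepsilon$, the functions $\mu_r+\xi_r$ are positive and reproduce both sums with the new parameters.

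*The periodic part.* Let $\Lambda$ be the lattice with basis $\tau_2,\dots,\tau_{p+1}$, and let $Q$ be its fundamental parallelepiped. The periodization $H=\sum_{v\in\Lambda}T_vh$ is bounded by $C\varepsilon$. Translation is an isometry on bounded $\Lambda$-periodic functions. By a Neumann series, $\rho'T_{\tau'}-1$ is therefore invertible there, with inverse of norm at most $|\rho'-1|^{-1}$. Define
$$\xi_R=\mathbb 1_Q\cdot(\rho'T_{\tau'}-1)^{-1}H,\qquad g=h-(\rho'T_{\tau'}-1)\xi_R.$$
Then $g$ has zero periodization, and $|g(u)|\le C\varepsilon e^{-a_3\|u\|^2}$.

*The remainder.* For $v\in\Lambda$, put $g_v=g\mathbb 1_{v+Q}$. Zero periodization means $\sum_vT_{-v}g_v=0$, so
$$g=\sum_{v\in\Lambda}(g_v-T_{-v}g_v).$$
Join $0$ to $v$ by a self-avoiding lattice path with steps $\pm\tau_r$, $2\le r\le p+1$, that stays within a bounded distance of the segment $[0,v]$. Telescoping along the path writes $g_v-T_{-v}g_v$ as a sum of terms $\pm(T_{\tau_r}-1)\zeta$. Each $\zeta$ is a translate of $g_v$ to a cell on the path, and each cell is used at most twice.

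Let $\xi_r$ be the sum, over all $v$, of the signed functions $\zeta$ attached to $\tau_r$. A path to $v$ meets the cell of $u$ only if $\|v\|\ge\|u\|-C$. Hence the sums converge absolutely, and
$$|\xi_r(u)|\le2\sum_{\|v\|\ge\|u\|-C}\|g_v\|_\infty\le C\varepsilon e^{-a_2\|u\|^2}.$$
This solves (10).

**(c)** Assume $\gamma_1>\gamma_2$, and use the norm $\|g\|_*=\sup|g|/\nu_1$. In this norm $T_v$ has operator norm at most $e^{\ell|v|}$. For parameters within $\varepsilon$ of the truth, the function
$$h=\sum_r(e^{\gamma_r}T_{\tau_r}-e^{\gamma'_r}T_{\tau'_r})\nu_r$$
satisfies $\|h\|_*\le C\varepsilon$. The operator $e^{\gamma'_2-\gamma'_1}T_{\tau'_2-\tau'_1}$ has norm bounded by a constant below one when $\varepsilon$ is small. A Neumann series therefore solves
$$(e^{\gamma'_1}T_{\tau'_1}-e^{\gamma'_2}T_{\tau'_2})\xi=h,\qquad\|\xi\|_*\le C\varepsilon.$$
Replacing $(\nu_1,\nu_2)$ by the positive densities $(\nu_1+\xi,\nu_2-\xi)$ gives a compatible model. ∎

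### A.4 Proof of Theorem 4.4

**(a)** Let $G_a=\widehat L_a-L_a(\cdot\mid x_0)$, which is entire. On the circle $|z|=K$, its conditional mean has modulus at most $\sqrt2\delta$, and its conditional variance is at most $V^2\|w\|_2^2$. Apply Markov's inequality to the circle average of the squared centered parts, summed over $a$. With probability at least $1-\alpha$, the circle averages of $|G_0|$ and $|G_1|$ are both at most $\sqrt2(\delta+V\|w\|_2/\sqrt\alpha)$.

Cauchy's formula then bounds $|G_a|$ and $|G_a'|$ by $\eta/C_\Theta$ on $|z|\le K-1$. So every expression in (7) is within $\eta$ of its population value, uniformly over $\Theta$. By (5) and (6), the truth satisfies the population constraints with zero tolerance. It is therefore feasible.

**(b)** On the same event, $\widehat\vartheta$ satisfies the population constraints with tolerance $2\eta$, and its separation is at least the true $\Delta$.

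*Localization.* Suppose that $\vartheta'\in\Theta$ satisfies the population constraints exactly, with $\Delta'\ge\Delta$. By regularity its probe is aligned, so $\Delta/\Delta'$ is an integer. Thus $\Delta'=\Delta$, and $\tau'_r=\tau_r+j\Delta$ for an integer $j$. By (6) and (7b), the interval $[\tau'_1,\tau'_2]$ contains $s_1\tau_1+s_2\tau_2\in(\tau_1,\tau_2)$, so $j=0$. Alignment now gives $\vartheta'=\vartheta$. By compactness, $\widehat\vartheta$ lies in any prescribed neighborhood of $\vartheta$ once $\eta$ is small enough.

*Local bound.* For $\vartheta'$ near $\vartheta$, with probe $(\lambda'_0,\lambda'_1,c',f')$, introduce
$$b_r=\gamma_r+\lambda'_1\tau_r-\log c',\qquad d_r=2\pi\{f'(\tau_r)-r+1\},\qquad b_0=\beta-\beta'.$$
Because $\tau_1\ne\tau_2$, these five numbers are smooth local coordinates for $\vartheta'$ that vanish at $\vartheta$. By (4),
$$I_k=c'\sum_r\int e^{(\lambda'_0+ikt')u}\big(e^{b_r+ikd_r+b_0u}-1\big)\nu_r(du).$$
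The linear term at $\vartheta$ is
$$c\Big\{\sum_r(b_r+ikd_r)N_r(z_k)+b_0L_0'(z_k)\Big\}.$$
For $k=1,\dots,5$, this linear map is injective because (8) is nonsingular. Hence $|\vartheta'-\vartheta|\le C\max_{k\le5}|I_k|$ near $\vartheta$, which gives $|\widehat\vartheta-\vartheta|\le C\eta$.

*Shares.* The factor in braces in (9) vanishes at a real $z$ only if $z=\lambda_1$. When $\lambda_0\lambda_1\ne0$, evaluating (9) at $z=-\beta$ and $z=0$ gives $N_2(0)$ and $N_2(\beta)$. They are locally Lipschitz functions of $\vartheta$ and of the values of $L_0$ and $L_1$ at points in $\{0,\pm\beta\}$. The same is then true of the shares and the conditional ATE, which proves the last claim. ∎

### A.5 Proof of Proposition 4.5

Let $\phi$ be the standard normal density and $a=\Delta_n/2$. Define
$$v_-(y)=\sum_{k\ge0}(-1)^k\phi(y-ka),\qquad v_+(y)=\sum_{k\ge1}(-1)^{k-1}\phi(y+ka).$$
Let $v=v_-$ on $y<0$ and $v=v_+$ on $y\ge0$. In each case the series alternates with decreasing terms, so $0\le v\le\phi$. Give the mass $v$ the effect $a$ and the mass $\phi-v$ the effect $-a$, and assign treatment by a fair coin.

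Both $v_\pm$ solve $v_\pm+T_av_\pm=\phi$. Hence $e=v+T_av-\phi$ is supported on $[0,a)$, where it equals $T_a(v_--v_+)$. By Poisson summation,
$$v_-(y)-v_+(y)=\frac1a\sum_{j\text{ odd}}e^{-\pi^2j^2/(2a^2)}e^{i\pi jy/a}.$$
So $|e|\le Ca^{-1}n^{-1/\{2(1-\varepsilon)^2\}}$ for large $n$.

The treated density is $T_av+T_{-a}(\phi-v)=\phi+e-T_{-a}e$. Its $\chi^2$ divergence from $\phi$ is at most $Ca^{-1}n^{-1/(1-\varepsilon)^2}=o(1/n)$, so the $n$-sample total variation distance tends to zero. Finally, $2\int v-1=\int e\to0$, so both shares tend to $1/2$. ∎
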